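# Dihedral Formation Control on Cycle Graphs Without Prescribed Mirrors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reflection-based formation control steers $n$ agents on a cycle to a regular polygon, but every mirror must be specified in a common frame. This work asks whether the agents can supply the mirrors themselves. For $n\ge4$, we replace each mirror by the perpendicular bisector of the two agents that flank it. The resulting law converges exponentially to a convex regular $n$-gon whenever the initial isoperimetric ratio is below an explicit threshold, which is sharp for $n\ge6$. For an anonymous version of the law, the only stable non-collinear equilibria are the convex polygon and, for odd $n$, the sharpest star. We then give a different memoryless law, with scaled reflections as weights, that takes almost every initial configuration to a convex regular $n$-gon of the same signed area. It senses first and second neighbors, and needs no communication, common orientation, common handedness, or knowledge of $n$. Among analytic finite-range laws of this kind that keep convex regular polygons of all sizes at rest, the sensing range and the local rate, of order $n^{-4}$, are optimal, and global convergence is impossible.

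## 1. Introduction

Formation control asks a multi-agent system (MAS) to assemble a given shape from local measurements. Distance-based and bearing-based schemes encode the shape by constraints on a rigid graph (Krick et al. (2009); Zhao and Zelazo (2019)). Symmetry-based schemes encode it by point-group relations between agents (Zelazo et al. (2025)). In particular, Martinez and Zelazo (2025) let each agent on a cycle move toward the mirror images of its neighbors. They show that $n-1$ such reflections, with one agent anchored to its own mirror, force the full dihedral symmetry $\mathcal C_{nv}$.

That law takes the mirrors as input. They are lines in a global frame, and the angles between them depend on $n$. In a regular polygon, however, each mirror is the perpendicular bisector of two nearby agents. This raises the question studied here: *can the agents read the mirrors off their current positions, while those positions are still far from symmetric?*

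Other approaches dispense with the global frame by supplying different information. The chain law of García de Marina et al. (2017) is given the turning angle $2\pi/n$. Zhao et al. (2026) and Bautista Villar et al. (2026) reach general shapes almost globally on trees, using prescribed distances and signed angles, a common handedness, and messages between neighbors. The anonymous robots of Flocchini et al. (2017) form a regular polygon, but each sees the entire team.

A parallel line of research studies polygon flows that need none of this information. The linear flow of Smith et al. (2005) and the nonlinear flows of Glickenstein and Liang (2016) shrink every polygon to a point, and for the latter the rescaled regular polygon is proved locally stable when $n\ge5$. Area-conserving discretizations of surface diffusion avoid collapse, but a scheme such as that of Jiang and Li (2021) solves a system coupling all vertices at each step.

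This work answers the question for $n\ge4$. Let $E$ be the sum of the squared side lengths and $A$ the signed area.

- With bisector mirrors, the law of Martinez and Zelazo converges to a convex regular polygon whenever $E<4\tan(\min\{2\pi/n,\pi/3\})\,|A|$ initially (Theorem 1).
- An anonymous version does so from almost every configuration with $E<4\sqrt3\,|A|$. We classify its stable non-collinear equilibria (Theorem 2).
- An area-conserving law does so from almost every configuration (Theorem 3).
- Its sensing range and the order of its local rate are optimal within the class of analytic laws specified in Theorem 4.

The price is sensing: the agents observe second neighbors, so more than $n-1$ links are used. Collision avoidance is not addressed.

Several ingredients are classical. Reflecting a vertex in the bisector of its neighbors is the recutting of Adler (1993). Inequality (1) below is the discrete isoperimetric inequality (see Fan et al. (1955)). Regular stars are known to be the critical polygons of the perimeter at fixed area (Jikumaru (2020)). The Fourier argument of Section 4 is in the spirit of Bamieh et al. (2012).

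*Notations.* We identify $\mathbb R^2$ with $\mathbb C$. The cycle $C_n$ has vertices $1,\dots,n$, with indices modulo $n$, and $n\ge4$ throughout. For a configuration $p\in\mathbb C^n$, set
$$e_j=p_{j+1}-p_j,\qquad d_j=p_{j+1}-p_{j-1},\qquad D_j=p_{j+2}-p_{j-1},$$
$$E(p)=\sum_j|e_j|^2,\qquad A(p)=\tfrac12\sum_j\operatorname{Im}(\bar p_jp_{j+1}).$$

## 2. Preliminaries

This section describes the symmetric configurations and collects the convergence tools shared by our three laws.

### 2.1 Symmetry in Frameworks

For $1\le k\le n-1$, let $\mathcal F_k$ be the set of regular stars
$$p_j=a+b\exp(2\pi\mathrm ijk/n),\qquad a,b\in\mathbb C,\ b\neq0.$$
Let $\mathcal F_0$ be the set where all agents coincide, and let $\mathcal Z=\bigcup_{k=0}^{n-1}\mathcal F_k$. Thus $p\in\mathcal Z$ exactly when the sides $e_j$ all vanish, or are nonzero with a constant ratio $e_j/e_{j-1}$. The target set $\mathcal F=\mathcal F_1\cup\mathcal F_{n-1}$ consists of the convex regular $n$-gons.

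Writing $p_j=\sum_{k=0}^{n-1}\hat p_k\exp(2\pi\mathrm ijk/n)$ gives
$$E=4n\sum_k\sin^2\tfrac{\pi k}n\,|\hat p_k|^2,\qquad A=n\sum_k\sin\tfrac{\pi k}n\cos\tfrac{\pi k}n\,|\hat p_k|^2 .$$
Hence $A>0$ on $\mathcal F_k$ exactly when $1\le k<n/2$, and then $E=\lambda_kA$ with $\lambda_k=4\tan(\pi k/n)$. Moreover,
$$\Phi:=E-\lambda_1A=\frac{4n}{\cos(\pi/n)}\sum_k\sin\tfrac{\pi k}n\sin\tfrac{\pi(k-1)}n\,|\hat p_k|^2\ \ge0,\tag{1}$$
with equality exactly on $\mathcal F_0\cup\mathcal F_1$.

We measure local asymmetry by
$$\nu_j=|e_j|^2-|e_{j-1}|^2,\qquad q_j=e_j^2-e_{j-1}e_{j+1},$$
$$\mu_j=D_j\bar e_{j+1}-\bar D_je_{j-1}=\nu_j+\nu_{j+1}+e_j\bar e_{j+1}-e_{j-1}\bar e_j,$$
and put
$$N_1=\sum_{j=1}^n\nu_j^2+\sum_{j=1}^{n-1}|\mu_j|^2,\qquad N_2=\sum_{j=1}^n|q_j|^2.$$

**Lemma 1.** *Each $N\in\{N_1,N_2\}$ vanishes exactly on $\mathcal Z$, and $\Phi=O(N)$ near every point of $\mathcal F_1$.*

*Proof.* Both functions vanish on $\mathcal Z$. If $N_1=0$, all sides have the same length. If that length is nonzero, $\mu_j=0$ reads $e_j/e_{j+1}=e_{j-1}/e_j$, so $p\in\mathcal Z$. If $N_2=0$, then $e_j=0$ implies $e_{j+1}=0$. So either all sides vanish or their ratio is constant.

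Near a point of $\mathcal F_1$ the sides are bounded away from zero. Let $w_j=e_j/e_{j-1}$. The identities
$$w_{j+1}-w_j=-\frac{q_j}{e_{j-1}e_j},\qquad \bar e_jq_j=e_{j+1}(\mu_j-\nu_j-\nu_{j+1})-e_j\nu_{j+1}$$
give $w_j=w_1+O(\sqrt N)$ for $j=1,\dots,n$. The $w_j$ have product $1$ and are close to $\exp(2\pi\mathrm i/n)$, so each equals $\exp(2\pi\mathrm i/n)+O(\sqrt N)$. Thus $p$ is within $O(\sqrt N)$ of $\mathcal F_1$, and (1) gives $\Phi=O(N)$. ∎

### 2.2 Convergence to Symmetric Frameworks

A trajectory has *type* $k\in\{1,\dots,n-1\}$ if $E$ has a positive limit and every accumulation point of $(e_1,\dots,e_n)$ is the side sequence of a polygon in $\mathcal F_k$.

**Lemma 2.** *Let $p:[0,\infty)\to\mathbb C^n$ be locally absolutely continuous. Suppose that, for some $\gamma>0$ and $N\in\{N_1,N_2\}$, and almost every $t$,*
$$4\sqrt3\,|\dot A|\le-\dot E,\qquad \gamma\,(N+\|\dot p\|^2)\le-\dot E.\tag{2}$$

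*i) Either $E\to0$, or $p$ has some type $k$.*

*ii) If $p$ has type $1$, it converges exponentially to a point of $\mathcal F_1$.*

*iii) If $E(0)<4\sqrt3A(0)$, then $p$ has a type $k<n/3$, and $\lambda_k\le E(0)/A(0)$.*

*Proof.* i) The function $E$ decreases to a limit $E_\infty$, so the sides are bounded. Both $N$ and $\|\dot p\|^2$ are integrable. The latter makes $p$, and hence $N(p(t))$, uniformly continuous. By Barbalat's lemma, $N\to0$. If $E_\infty>0$, the side sequences of $\mathcal Z\cap\{E=E_\infty\}$ form $n-1$ disjoint circles, one for each $k$. The accumulation set is connected, so it lies in one of them.

ii) Since $\lambda_1\le4$, (2) gives
$$-\dot\Phi\ge(1-3^{-1/2})\,\gamma\,(N+\|\dot p\|^2).$$
By Lemma 1 and compactness of the circle, $\Phi=O(N)$ for large $t$. Hence $\Phi$ decays exponentially. By Cauchy–Schwarz, $\int_t^{t+1}\|\dot p\|=O(\Phi(t)^{1/2})$, and summing these bounds proves ii).

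iii) Integrating (2) gives
$$4\sqrt3\,|A(t)-A(0)|\le E(0)-E(t).\tag{3}$$
Thus $A$, and by (1) also $E$, stays above a positive constant. So $p$ has a type $k<n/2$. For $\lambda=E(0)/A(0)$, the function $E-\lambda A$ starts at zero and does not increase. Therefore $\lambda_k\le\lambda<4\sqrt3$, which forces $k<n/3$. ∎

We use two standard facts about smooth, forward complete vector fields.

- **(S)** Suppose that the equilibria near $p^\star$ form an $m$-dimensional manifold, and all but $m$ eigenvalues of the Jacobian at $p^\star$ have negative real part. Then $p^\star$ is Lyapunov stable, and nearby solutions converge exponentially to points of that manifold (Prüss et al. (2009)).
- **(U)** On a manifold, the initial conditions whose solutions converge to some equilibrium having a positive eigenvalue form a null set. This follows from the center-stable manifold theorem (Shub (1987)); see Lee et al. (2019), applied to the time-one map.

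**Lemma 3.** *Consider a smooth, forward complete vector field on $\mathbb C^n$ that commutes with rigid motions and vanishes on $\mathcal Z$. If its Jacobian has a positive eigenvalue at every point of $\mathcal F_k$, then the initial conditions of type $k$ form a null set.*

*Proof.* Orientation-preserving rigid motions act freely and properly on $\mathbb C^n\setminus\mathcal F_0$, so the field descends to the quotient manifold. There, a solution of type $k$ converges to a single equilibrium. The directions removed by the quotient lie in the kernel of the Jacobian, so the positive eigenvalue survives. Now apply (U), and note that the preimage of a null set under a submersion is null. ∎

### 2.3 Coordinates Near a Star

Fix $1\le k<n/2$. Put $\theta=2\pi k/n$, $\omega^a=\exp(\mathrm ia\theta)$, $c=\cos(\theta/2)$ and $s=\sin(\theta/2)$. Start from the star with sides $e_j=\omega^j$, and displace agent $j$ by $\omega^{j-1/2}z_j$, where $z_j=x_j+\mathrm iy_j$. The sides become $\omega^j(1+\epsilon_j)$, with
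$$\epsilon_j=\xi_j+\mathrm i\eta_j=\omega^{1/2}z_{j+1}-\omega^{-1/2}z_j.\tag{4}$$
In real terms,
$$\xi_j=c(x_{j+1}-x_j)-s(y_{j+1}+y_j),\qquad \eta_j=s(x_{j+1}+x_j)+c(y_{j+1}-y_j).$$
To first order, $\xi_j$ is the change in side length and $\alpha_j=\eta_j-\eta_{j-1}$ is the change in turning angle.

We complexify these real relations and split them into Fourier modes. For $\phi=2\pi m/n$, $0\le m\le n-1$, put $\zeta^a=\exp(\mathrm ia\phi)$, $C=\cos(\phi/2)$ and $S=\sin(\phi/2)$. Substituting $x_j=-\mathrm i\hat x\zeta^j$ and $y_j=\hat y\zeta^j$ gives $\xi_j=\hat\xi\zeta^{j+1/2}$ and $\alpha_j=\hat\alpha\zeta^j$, where
$$\begin{bmatrix}\hat\xi\\ \hat\alpha\end{bmatrix}=K\begin{bmatrix}\hat x\\ \hat y\end{bmatrix},\qquad K=\begin{bmatrix}2cS&-2sC\\4sSC&-4cS^2\end{bmatrix},\qquad \det K=-8S(S^2-s^2).\tag{5}$$
The four-dimensional tangent space of $\mathcal F_k$ lies in the modes $\phi=0$ (rotation and scaling) and $\phi=\pm\theta$ (translations).

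## 3. Formation Control for $C_n$ Without Prescribed Mirrors

We treat three laws in turn. The first changes only the mirrors in the law of Martinez and Zelazo (2025). The second makes all agents identical. The third conserves area and converges almost globally.

### 3.1 Problem Setup

The agents are integrators, $\dot p_j=u_j$. Each measures the relative positions of nearby agents along the cycle, in its own orthonormal frame of arbitrary orientation and handedness. The objective is convergence to a point of $\mathcal F$, whose center and orientation are left free.

**Definition 1.** A *local law of range $r$* is a feedback $u_j=f(e_{j-r},\dots,e_{j+r-1})$, where $f$ is locally Lipschitz, is independent of $j$ and $n$, and commutes with the action of $O(2)$.

When $\mathcal F$ consists of equilibria, the Jacobian at $p\in\mathcal F$ induces a map on $\mathbb R^{2n}/T_p\mathcal F$. The *local rate* at $p$ is minus the largest real part of its eigenvalues.

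All laws below commute with complex conjugation, which changes the sign of $A$ and exchanges $\mathcal F_k$ with $\mathcal F_{n-k}$. In the proofs we may therefore assume $A(0)\ge0$.

### 3.2 Bisector Mirrors on a Spanning Tree

Let $\sigma_j$ be the reflection that exchanges $p_{j-1}$ and $p_{j+1}$. Let $\sigma_{j,j+1}=\sigma_{j+1,j}$ be the reflection that exchanges $p_{j-1}$ and $p_{j+2}$. If the two points coincide, any reflection fixing them is admitted. On $\mathcal F$, these are the vertex and edge reflections of $\mathcal C_{nv}$.

The *vertex move* $\delta^j\in\mathbb C^n$ has the entry $\sigma_jp_j-p_j$ in position $j$. The *edge move* $\delta^{j,j+1}$ has the entries $\sigma_{j,j+1}p_{j+1}-p_j$ and $\sigma_{j,j+1}p_j-p_{j+1}$ in positions $j$ and $j+1$. All other entries are zero.

**Lemma 4.** *For either move $\delta$, the polygon $p+\delta$ has the same side lengths as $p$, with two of them exchanged, and*
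$$dE_p(\delta)=-E(\delta)\le-\|\delta\|^2,\qquad 4\sqrt3\,|dA_p(\delta)|\le-dE_p(\delta).\tag{6}$$
*Moreover, $\bar d_j\delta_j=\nu_j$ for the vertex move, while $\bar D_j\delta_j=\mu_j$ and $\bar D_j\delta_{j+1}=\bar\mu_j$ for the edge move.*

*Proof.* The chord between the two exchanged points cuts off a triangle or a quadrilateral. Passing to $p+\delta$ reflects this piece and reverses the order of its vertices. This exchanges $|e_{j-1}|$ with $|e_j|$ for the vertex move, and with $|e_{j+1}|$ for the edge move. Reflection and reversal each negate the signed area of the piece. Hence both $E$ and $A$ are unchanged.

Since $E$ and $A$ are quadratic forms, it follows that $dE_p(\delta)=-E(\delta)$ and $dA_p(\delta)=-A(\delta)$. Viewed as a polygon, $\delta$ is the triangle $0,\delta_j,\delta_{j+1}$ with the vertex $0$ repeated. Thus $E(\delta)\ge\|\delta\|^2$. Weitzenböck's inequality says that the squared sides of a triangle sum to at least $4\sqrt3$ times its area, which completes (6).

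The reflection exchanging $a\ne b$ is
$$z\mapsto a+\frac{b-a}{\bar b-\bar a}(\bar b-\bar z)=b-\frac{b-a}{\bar b-\bar a}(\bar z-\bar a).$$
Substitution gives the last three identities. If $a=b$, both sides of each vanish. ∎

Take the spanning tree with edges $\mathcal E_I=\{\{j,j+1\}:1\le j\le n-1\}$ and any anchored agent $\ell$. The law of Martinez and Zelazo (2025), with bisector mirrors, is
$$u_j=\sum_{i:\,ij\in\mathcal E_I}(\sigma_{ij}p_i-p_j)+\mathbb 1_{\{j=\ell\}}(\sigma_\ell p_\ell-p_\ell).\tag{7}$$
Equivalently, $u=\delta^\ell+\sum_{j=1}^{n-1}\delta^{j,j+1}$. Where a mirror is not unique, we allow any velocity in the convex hull of the admissible values. This inclusion is upper semicontinuous with compact convex values, so solutions exist (Filippov (1988)). The next result holds for all of them.

**Theorem 1.** *Consider $n\ge4$ integrator agents under (7), and let*
$$\lambda_\star=4\tan\big(\min\{2\pi/n,\pi/3\}\big).$$
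*Every solution extends to all $t\ge0$, its longest side never grows, and its distance to $\mathcal Z$ tends to zero. If $E(0)<\lambda_\star|A(0)|$, it converges exponentially to a convex regular $n$-gon. For $n\ge6$, the constant $\lambda_\star$ cannot be increased.*

*Proof.* By (6), $E$ does not increase. The sides and velocities are therefore bounded, and solutions extend for all time. Each move sends a longest side $e_j$ to a vector of no greater length. Hence $\operatorname{Re}(\bar e_j\dot e_j)\le0$ for such a side, and $\max_j|e_j|$ does not increase.

We verify (2). Fix admissible mirrors and let $\varepsilon^2=-dE_p(u)$. The implied constants below depend only on $n$ and $E(0)$. By (6), each move in $u$ has norm at most $\varepsilon$, so $\|u\|=O(\varepsilon)$. Lemma 4 gives $\nu_\ell=O(\varepsilon)$ and, for $1\le j\le n-1$,
$$\mu_j=O(\varepsilon),\qquad \big||e_{j+1}|-|e_{j-1}|\big|\le\varepsilon.$$
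The last bound gives $\nu_j+\nu_{j+1}=O(\varepsilon)$. Propagating from $\ell$ along the tree, we find that every $\nu_j$ is $O(\varepsilon)$. Thus $N_1+\|u\|^2=O(\varepsilon^2)$, which is the second inequality in (2). The first follows by summing (6). Both are convex conditions on the velocity, so they hold on the convex hull.

Lemma 2 i) now gives convergence to $\mathcal Z$. If $E(0)<\lambda_\star A(0)$, part iii) forces type $1$, and part ii) gives exponential convergence. For $n\ge6$, the points of $\mathcal F_2$ are constant solutions with $E=\lambda_\star A$. ∎

**Example 1.** Place $n=8$ agents, in order, at the lattice points on the boundary of an L-shape made of three unit squares. Then $E=8$, $A=3$ and $\lambda_\star=4$. This nonconvex formation converges to a regular octagon. By (3) and $E_\infty=\lambda_1A_\infty$, the final area lies between $2.42$ and $3.36$.

### 3.3 Anonymous Reflectional Symmetry Formation Control

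We now activate every edge and every vertex. Weighting each move by the squared length of its chord removes the discontinuities. For a gain $\kappa>0$, let
$$u=\sum_j\big(\kappa|d_j|^2\delta^j+|D_j|^2\delta^{j,j+1}\big).$$
By Lemma 4, this is the polynomial local law of range $2$
$$u_j=\kappa\,\nu_jd_j+\mu_jD_j+\bar\mu_{j-1}D_{j-1}.\tag{8}$$

**Proposition 1.** *Let $1\le k<n/2$ and $\Delta=1+2\cos\theta$. At a point of $\mathcal F_k$ with side length $L$, the eigenvalues of the Jacobian of (8) are*
$$-16L^2S^2(\kappa c^2+\Delta^2C^2)\quad\text{and}\quad-16L^2S^2\Delta\,(S^2-s^2),\qquad m=0,\dots,n-1.\tag{9}$$

*Proof.* The law is homogeneous of degree three, so we may take $L=1$. At the star, $d_j=2c\,\omega^{j-1/2}$ and $D_j=\Delta\omega^j$. To first order,
$$\nu_j=2(\xi_j-\xi_{j-1}),\qquad e_j\bar e_{j+1}=\omega^{-1}(1+\xi_j+\xi_{j+1}-\mathrm i\alpha_{j+1}).$$
Hence
$$\omega^{1/2}\mu_j=(3c+\mathrm is)(\xi_{j+1}-\xi_{j-1})-(s+\mathrm ic)(\alpha_{j+1}-\alpha_j)=:a_j+\mathrm ib_j .$$
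The linearization of (8) is
$$\dot x_j=4\kappa c(\xi_j-\xi_{j-1})+\Delta(a_j+a_{j-1}),\qquad \dot y_j=\Delta(b_j-b_{j-1}).$$
On the mode $\phi$, it acts on $(\hat x,\hat y)$ by the matrix $GK$, where
$$G=-4S\begin{bmatrix}2c(\kappa+3\Delta C^2)&-\Delta sC\\2\Delta sSC&-\Delta cS\end{bmatrix}.$$
Using (5), $\Delta=3c^2-s^2$ and $c^2S^2-s^2C^2=S^2-s^2$, we obtain
$$\operatorname{tr}GK=-16S^2\big[(\kappa c^2+\Delta^2C^2)+\Delta(S^2-s^2)\big],$$
$$\det GK=256S^4(\kappa c^2+\Delta^2C^2)\,\Delta\,(S^2-s^2).$$
These are the sum and the product of the numbers in (9). ∎

**Theorem 2.** *Consider $n\ge4$ integrator agents under (8), with any $\kappa>0$. The equilibrium set is $\mathcal Z$, and the conclusions of Theorem 1 hold. In addition:*

*i) Almost every initial condition with $E<4\sqrt3\,|A|$ converges exponentially to a convex regular $n$-gon.*

*ii) For $1\le k<n/2$, the points of $\mathcal F_k$ are Lyapunov stable if and only if $k=1$ or $k=(n-1)/2$. In these cases, nearby solutions converge exponentially to points of $\mathcal F_k$.*

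*Proof.* By Lemma 4, $4\sqrt3|\dot A|\le-\dot E$ and
$$-\dot E=\sum_j\big(2\kappa\nu_j^2+2|\mu_j|^2+|\mu_j-\bar\mu_j|^2\big).$$
With Lemma 1 and (8), this identifies the equilibria. It also bounds the sides and gives (2) with $N=N_1$. The remaining arguments of Theorem 1 apply unchanged.

i) By Lemma 2 iii), the type satisfies $k<n/3$, so $\Delta>0$. If $k\ge2$, the second number in (9) is positive for $m=1$. Lemma 3 excludes these types outside a null set, and Lemma 2 ii) applies to the rest.

ii) We have just seen that $2\le k<n/3$ is unstable. If $n/3<k\le n/2-1$, then $\Delta<0$, and $m=k+1$ gives a positive eigenvalue.

If $k=n/3$, then $k\ge2$ and $E=4\sqrt3A$ on $\mathcal F_k$. Adding an arbitrarily small coefficient $\hat p_1\neq0$ makes $E<4\sqrt3A$. The solution then has a type smaller than $k$, so the star is unstable.

The remaining cases are $k=1$ and $k=(n-1)/2$. For $m\notin\{0,k,n-k\}$, the first has $\Delta>0$ and $S^2>s^2$, and the second has $\Delta<0$ and $S^2<s^2$. In both cases (9) contains exactly four zeros, and all other eigenvalues are negative. Since $\dim\mathcal F_k=4$, (S) applies. ∎

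**Example 2.** Sample a closed $C^1$ curve of nonzero signed area at $n$ equally spaced parameter values. Then $E=O(1/n)$, while $A$ has a nonzero limit. For large $n$, part i) applies to almost every small perturbation of the sample, however often the curve crosses itself. On the other hand, for $n=5$ the pentagram attracts an open set, whatever the gain $\kappa$.

### 3.4 Almost Global $\mathcal C_{nv}$ Symmetry Formation Control

For odd $n$, the stable star prevents (8) from converging almost globally. We remove it by choosing the weights so that area is conserved exactly. Assign to the edge $\{j,j+1\}$ the weight $W_jz=q_j\bar z$, which is $|q_j|$ times a Householder reflection. We propose
$$u_j=W_j(p_{j+2}-p_j)+W_{j-1}(p_{j-2}-p_j)=q_j\bar d_{j+1}-q_{j-1}\bar d_{j-1}.\tag{10}$$
Here the reflections act on relative positions, and their axes need not be symmetry axes of the formation. Like (8), this is a polynomial local law of range $2$, and it is unchanged when the direction of the cycle is reversed.

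**Theorem 3.** *Consider $n\ge4$ integrator agents under (10). Every solution exists for all $t\ge0$ and satisfies*
$$\dot A=0,\qquad \dot E=-4\sum_j|q_j|^2.\tag{11}$$
*For an open set of initial conditions whose complement has measure zero, the solution converges exponentially to a convex regular $n$-gon of signed area $A(0)$. The local rate at a convex regular $n$-gon of side $L$ is*
$$64L^2\cos^2(\pi/n)\sin^4(\pi/n).$$

*Proof.* We have
$$\dot A=\tfrac12\sum_j\operatorname{Im}(\bar u_jd_j),\qquad \dot E=2\sum_j\operatorname{Re}\big(\bar u_j(e_{j-1}-e_j)\big).$$
The edge $\{j,j+1\}$ contributes $q_j\bar d_{j+1}$ to $u_j$ and $-q_j\bar d_j$ to $u_{j+1}$. Its contribution to $2\dot A$ is $\operatorname{Im}[\bar q_j(d_{j+1}d_j-d_jd_{j+1})]=0$. Its contribution to $\dot E$ is $-4|q_j|^2$, because
$$(e_j+e_{j+1})(e_{j-1}-e_j)-(e_{j-1}+e_j)(e_j-e_{j+1})=-2q_j .$$
This proves (11). The sides are therefore bounded, solutions are global, and (2) holds with $N=N_2$.

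We next linearize at a star of unit side with $1\le k<n/2$. To first order, $q_j=\omega^{2j}h_j$, where $h_j=2\epsilon_j-\epsilon_{j-1}-\epsilon_{j+1}$. Thus
$$\dot z_j=2c\,(h_j-h_{j-1}).$$
By (4), this system is complex linear. For $z_j=\zeta^j$ we have $\epsilon_j=2\mathrm i\sin\frac{\theta+\phi}2\,\zeta^{j+1/2}$ and $h_j=4S^2\epsilon_j$. The eigenvalues are therefore
$$\Lambda_m=-32\cos\frac{\pi k}n\,\sin^3\frac{\pi m}n\,\sin\frac{\pi(m+k)}n,\qquad m=0,\dots,n-1,$$
each counted twice over $\mathbb R$. For side length $L$ they are multiplied by $L^2$.

If $k\ge2$, then $\Lambda_{n-1}>0$. If $k=1$, then $\Lambda_0=\Lambda_{n-1}=0$ and all others are negative. Of these, $\Lambda_1$ is closest to zero, since $\sin\frac{\pi m}n\ge\sin\frac{2\pi}n$ and $\sin\frac{\pi(m+1)}n\ge\sin\frac\pi n$ for $2\le m\le n-2$. This gives the stated rate.

Finally, $\{A=0\}$ is a null set. If $A(0)>0$, then $E\ge\lambda_1A(0)$ for all time, so by Lemma 2 the solution has a type $k<n/2$. By Lemma 3, the type is $1$ outside a null set, and Lemma 2 ii) gives exponential convergence. The set of initial conditions converging to a point of $\mathcal F$ is open, by (S) and continuous dependence. ∎

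**Example 3.** Under (10), almost every small perturbation of the pentagram unfolds into a convex regular pentagon of the same signed area. If a sixth agent is then inserted into the cycle, the same controllers produce a regular hexagon from almost every resulting configuration.

## 4. Limitations of Local Laws

With prescribed mirrors, an orthogonal change of coordinates at each agent turns the law of Martinez and Zelazo (2025) into consensus on a path, with one component grounded. It uses only first neighbors, reaches its target subspace from every initial condition, and has a rate of order $n^{-2}$. The law (10) uses second neighbors, has an exceptional set, and has a rate of order $n^{-4}$. We show that these losses are forced for analytic local laws that leave the size of the polygon free.

**Theorem 4.** *Consider a local law of range $r$.*

*i) Collinear configurations remain collinear, so they do not converge to a point of $\mathcal F$.*

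*Suppose also that $f$ is real analytic near $(1,\dots,1)$ and that, for all large $n$, every convex regular $n$-gon is an equilibrium.*

*ii) If $r=1$, then for all large $n$ the convex regular $n$-gon of unit side is a limit of equilibria outside $\mathcal F$.*

*iii) For any $r$, there is a constant $M$, depending only on $f$, such that the local rate at that polygon is at most $Mn^{-4}$ for all large $n$.*

*Proof.* i) If all sides are parallel to a line, the linear reflection in that direction fixes the arguments of $f$, and hence its value. The velocities are parallel to the line, and uniqueness of solutions gives the claim.

For ii) and iii), describe the arguments $(e_{-r},\dots,e_{r-1})$ by $\rho_l=\log|e_l|$ and the turning angles $\beta_l=\arg(e_l/e_{l-1})$. Let $\tau$ be the unit vector bisecting the directions of $e_{-1}$ and $e_0$. Equivariance under rotations gives
$$f=\tau\,(U+\mathrm iV),$$
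where $U$ and $V$ are real analytic functions of $(\rho,\beta)$ near $0$. Equivariance under reflections makes $U$ even and $V$ odd in $\beta$.

Both functions vanish when all $\rho_l$ are equal and all $\beta_l=2\pi/n$, for every large $n$. By analyticity,
$$U=V=0\quad\text{whenever all }\rho_l\text{ are equal and all }\beta_l\text{ are equal},\tag{12}$$
in a neighborhood of $0$.

ii) For $r=1$ there is only one turning angle. By (12), every equilateral polygon near the regular one is an equilibrium. Flexing the four-bar linkage $p_1p_2p_3p_4$, with all agents except $2$ and $3$ fixed, gives such polygons outside $\mathcal F$.

iii) Use Section 2.3 with $k=1$, and evaluate partial derivatives at $\rho=0$, $\beta_l=\theta$. Differentiating (12) shows that each of the four families $U_{\rho_l}$, $U_{\beta_l}$, $V_{\rho_l}$, $V_{\beta_l}$ sums to zero over $l$. Since $f$ vanishes at the polygon, the variation of $\tau$ does not enter the linearization. On the mode $\phi$, the Jacobian is therefore $J=GK$, where now
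$$G=\begin{bmatrix}\mathrm i\sum_lU_{\rho_l}(\zeta^{l+1/2}-1)&\mathrm i\sum_lU_{\beta_l}(\zeta^l-1)\\[2pt] \sum_lV_{\rho_l}(\zeta^{l+1/2}-1)&\sum_lV_{\beta_l}(\zeta^l-1)\end{bmatrix}.$$

Take $\phi=2\theta$. This mode contains no tangent direction of $\mathcal F$, so both eigenvalues of $J$ count toward the local rate. The coefficients $U_{\rho_l},V_{\beta_l}$ are even in $\theta$, while $U_{\beta_l},V_{\rho_l}$ are odd. Hence, for real constants $g_1,g_2$,
$$\operatorname{Re}G_{11}=g_1\theta+O(\theta^3),\qquad \operatorname{Im}G_{11}=O(\theta^2),\qquad G_{12}=O(\theta^2),$$
$$\operatorname{Re}G_{21}=O(\theta^3),\qquad \operatorname{Im}G_{21}=O(\theta^2),\qquad G_{22}=\mathrm ig_2\theta+O(\theta^2).$$
The matrix $K$ is real. It has $K_{11}=2\theta+O(\theta^3)$, $K_{12}=O(\theta)$, and second row $O(\theta^2)$. It follows that
$$\operatorname{Re}\operatorname{tr}J=2g_1\theta^2+O(\theta^4),\qquad \operatorname{Im}\operatorname{tr}J=O(\theta^3),$$
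$$\det J=O(\theta^5),\qquad \operatorname{Re}\det J=O(\theta^6).$$

If $g_1=0$, the real parts of the two eigenvalues sum to $O(\theta^4)$. The larger one is then bounded below by a constant times $-\theta^4$.

If $g_1\ne0$, one eigenvalue has modulus at least $|\operatorname{tr}J|/2$, so the other is $O(\theta^3)$. The first then equals $2g_1\theta^2(1+O(\theta))$. The second equals $\det J/(2g_1\theta^2)+O(\theta^4)$, and its real part is $O(\theta^4)$.

Since $\theta=2\pi/n$, both cases give iii). ∎

The law (10) satisfies all hypotheses of Theorem 4. By Theorem 3, it attains both the smallest possible range and the best possible order of the local rate in this class.

## 5. Conclusion

This paper showed that dihedral formation control on a cycle does not require prescribed mirrors. Bisector mirrors suffice under an explicit isoperimetric condition, although the anonymous version also stabilizes one star when $n$ is odd. An area-conserving law reaches the convex regular polygon from almost every initial condition, with a range and an order of local rate that are optimal under the hypotheses of Theorem 4. We have not determined whether the bisector laws can collapse a set of positive measure in the region $E\ge4\sqrt3|A|$. Collision avoidance and self-generated mirror planes in $\mathbb R^3$ also remain open.
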